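\documentclass[10pt,onecolumn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\lead}{a_t^{\sf top}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf\Large Optimal Transportation Cost Balancing in Stochastic Bandits:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Mukherjee and Tajer on fixed-confidence best arm identification (BAI). The theorem asserts that transportation cost balancing attains the optimal asymptotic sample complexity in a general parametric model, without computing the optimal allocation. As printed, it is false: for every look-ahead step sequence, it fails on a four-armed Gaussian instance. We prove its full conclusion, in the general model, once the look-ahead test is replaced by the known first-order test of the anchored top-two algorithm. The existing analysis of that algorithm covers exponential families and compares the algorithm with a fluid limit. Our proof rests on one observation: away from the optimal allocation, the most over-sampled arm is not selected. Convergence of the sampling proportions then takes less than a page, and uses no differential equation, implicit function theorem, or rate of estimation.
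\end{abstract}

\section{Introduction}

We study best arm identification (BAI) with fixed confidence. A learner samples $K$ arms sequentially and must name the one with the largest mean, with error probability at most $\delta$. On an instance $\bnu$ this requires at least $(1-o(1))\log(1/\delta)/\Gamma(\bnu)$ samples on average, where $\Gamma(\bnu)$ is the value of a max-min problem over sampling proportions~\cite{GK}. Mukherjee and Tajer~\cite{MT} proposed two inexpensive rules, transportation cost balancing (TCB) and its improved version (ITCB). Their main result, \cite[Theorem~4]{MT}, states that both match this bound. We first review the relevant work, and then say what is and is not proved here.

\paragraph{Tracking versus Top-two.}
Track-and-stop~\cite{GK} is optimal, but it solves the max-min problem in every round. Top-two rules~\cite{Russo,QKR,Jourdan} only choose between a leader and a challenger. If the leader receives a fixed fraction $\beta$ of the samples, they are optimal only subject to that constraint; see~\cite{ND} for recent non-asymptotic bounds. Information-directed selection removes $\beta$ and has been proved optimal for Gaussian arms~\cite{YQWY,QY}.

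\paragraph{Look-ahead versus Anchoring.}
The optimal allocation is determined by two conditions~\cite{GJ,GK}: the transportation costs of all challengers are equal, and a sum $H$ of ratios of divergences equals one. Chen and Ryzhov~\cite{CR} used the second condition to choose between the leader and the challenger in the fixed-budget setting. Bandyopadhyay, Juneja and Agrawal~\cite{BJA} analyzed the fixed-confidence counterpart, the anchored top-two algorithm (AT2). TCB instead tests whether moving a little weight to the leader, taken equally from the other arms, raises the smallest cost. It was pointed out in~\cite[Appendix~D.2]{BJA} that the analysis in~\cite{MT} omits the condition $H=1$, and simulations there indicate that TCB can be suboptimal.

\paragraph{Exponential versus General Families.}
The closest proof we know of the guarantee sought in~\cite{MT} is that of~\cite{BJA}, for single-parameter exponential families. It constructs a fluid model from piecewise differential equations by the implicit function theorem, and then shows that the noisy algorithm stays near it. It also gives a polynomial rate of convergence, which neither~\cite{MT} nor this paper claims. The model of~\cite{MT} asks for strongly log-concave likelihoods and third moments instead of an exponential form.

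\paragraph{Contributions.}
We do not prove \cite[Theorem~4]{MT} as printed, because it is false, and no choice of the look-ahead step sequence rescues it (Theorem~\ref{thm:false}). We therefore change one test: the leader is selected when $H>1$. We keep the estimators, the forced exploration, the two challengers and the stopping rule of~\cite{MT}. Up to the exploration schedule, the resulting sampling rules are AT2 and its improved version from~\cite{BJA}, carried over to the general model. The rules are thus not new; the contribution is their analysis. We obtain the conclusions of \cite[Theorems~2--4]{MT} in Theorems~\ref{thm:alloc} and~\ref{thm:sc}. We also show that a standard mixture stopping rule removes the factor $1+\alpha$ in the bound. No result of~\cite{MT} or~\cite{BJA} is used. The only theorems quoted in the proofs are Ville's inequality and the Baum--Katz law of large numbers.

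\paragraph{Methodology: The Most Over-sampled Arm.}
The usual route to convergence shows that an over-sampled arm is not selected~\cite{GK,Russo,QKR,MT}. Here that fails for the leader, which can be selected while over-sampled if a challenger is over-sampled even more. A weaker property suffices. Let $T_t(i)$ count the samples of arm $i$, let $\bw^\star$ be the optimal allocation, and consider
\begin{equation}\label{eq:R}
R_t\triangleq\max_{i\in[K]}\frac{T_t(i)}{w_i^\star}\ .
\end{equation}
We have $R_t\ge t$, with equality exactly when the proportions are optimal. A comparison of signs shows that, with exact means, an arm attaining this maximum is selected only at $\bw^\star$. By compactness, once the estimates are accurate, $R_t$ can increase only while $R_t\le(1+\epsilon)t$. Otherwise it stands still and $t$ catches up with it. The path taken by the proportions never has to be described.

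\section{Stochastic BAI Model and Assumptions}\label{sec:model}

\paragraph{Stochastic Model.}
Let $\Theta$ be a known compact interval of length $|\Theta|>0$. Each arm $i\in[K]$ has a known family of densities $\pi_i(\cdot\mid\theta)$ with a common support, indexed by the mean $\theta$ in an interval $J\supseteq\Theta$. Let $d_i(\theta\|\theta')$ be the Kullback--Leibler divergence in this family. We assume the following.
\begin{enumerate}
\item $\log\pi_i(x\mid\theta)$ is twice differentiable in $\theta$, with second derivative at most $-\sigma^2<0$.
\item Under each member of the family, the reward $X$ and every log-likelihood ratio $\log\frac{\pi_i(X\mid\theta)}{\pi_i(X\mid\theta')}$ have finite third absolute moments.
\item $d_i$ is continuous in each argument separately.
\item The Fisher information $\mathcal I_i(\theta)$ is bounded on $\Theta$.
\end{enumerate}
These condense the assumptions of~\cite[Section~2]{MT}. The last is stated in the form used in~\cite[Appendix~D]{MT}, and is needed only because $\mathcal I_i$ appears in the threshold~\eqref{eq:beta}.

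\paragraph{Bandit Model.}
An instance $\bnu$ has mean vector $\bmu\in\Theta^K$ and a unique best arm, which we label $1$. Suboptimal means may coincide. The means lie in the interior of $J$. One may take $J=\Theta$ unless a mean is an endpoint of $\Theta$. In that case the family must extend slightly beyond $\Theta$, as the threshold of~\cite{MT} already requires in order to be defined.

\paragraph{Sequential Decisions.}
In round $t$ the learner selects $A_t$ and observes $X_t$. The $n$th selection of an arm reveals the $n$th term of its i.i.d.\ reward sequence. Let $\bT_t=(T_t(i))_{i\in[K]}$ and $\bw_t\triangleq\bT_t/t$. Let $\bar\bmu_t$ be the vector of sample means projected on $\Theta$, and let $\bmu_t$ maximize the likelihood $L_t(\brho)\triangleq\prod_{s\le t}\pi_{A_s}(X_s\mid\rho(A_s))$ over $\Theta^K$. The leader $\lead$ is an arm with the largest $\bar\mu_t(i)$, and it is the arm recommended at stopping. Ties are broken arbitrarily throughout. In the analysis, sampling continues after stopping. As in~\cite{MT}, we use the following mode of convergence.

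\begin{definition}[Quick convergence]
A random sequence $Y_t$ converges \emph{quickly} to a constant $y$ if, for every $\epsilon>0$, there is a random time $N$ with $\E[N]<\infty$ such that $\|Y_t-y\|_\infty\le\epsilon$ for all $t\ge N$.
\end{definition}

\noindent Quick convergence is preserved by forming finite tuples, and by maps that are continuous at the limit.

\section{Transportation Cost Balancing Algorithms}

This section specifies the stopping rules, the problem complexity, and the arm selection rules.

\paragraph{Stopping Rules.}
The rule of~\cite{MT} is $\tau\triangleq\inf\{t\ge K:\Lambda_t>\beta_t(\delta)\}$, where, with $a=\lead$ and a parameter $\varepsilon>0$,
\begin{align}
\Lambda_t&\triangleq\min_{i\ne a}\ \min_{y\le z}\ \big\{T_t(a)\,d_a(\mu_t(a)\|y)+T_t(i)\,d_i(\mu_t(i)\|z)\big\}\ ,\\
\beta_t(\delta)&\triangleq\max_i\log\mathcal I_i(\mu_t(i))-2\min_iW_t(\varepsilon,i)+t\varepsilon_t+2\log\frac{|\Theta|}{\sqrt{2\pi}}+\log\frac{t(K-1)}{2\delta}\ .\label{eq:beta}
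\end{align}
Here $\varepsilon_t\triangleq\max_{i,\pm}d_i(\mu_t(i)\|\mu_t(i)\pm\varepsilon)$, read as $+\infty$ if an argument leaves $J$. The term $W_t(\varepsilon,i)$ is the expectation of $\log(1-2Q(\varepsilon\sqrt V))$, where $Q$ is the standard Gaussian tail and $V$ is the observed information at $\mu_t(i)$ of $T_t(i)$ draws from $\pi_i(\cdot\mid\mu_t(i))$. Since $V\ge\sigma^2$,
\begin{equation}\label{eq:W}
\log(1-2Q(\varepsilon\sigma))\le W_t(\varepsilon,i)\le0\ .
\end{equation}
We also consider a rule based on the method of mixtures~\cite{Robbins}, with a maximized null likelihood as in~\cite{WRB}. Let ${\sf alt}(a)\triangleq\{\brho\in\Theta^K:\rho(a)\le\max_{i\ne a}\rho(i)\}$, let $\bar L_t$ be the uniform average of $L_t$ over $\Theta^K$, and set
\begin{equation}
\tau'\triangleq\inf\Big\{t\ge K:\ \bar L_t>\frac1\delta\sup_{\brho\in{\sf alt}(\lead)}L_t(\brho)\Big\}\ .
\end{equation}

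\paragraph{Problem Complexity.}
For $\bw$ in the probability simplex $\Delta^K$, define
\begin{equation}
\Gamma(\bnu,\bw)\triangleq\inf_{\brho\in{\sf alt}(1)}\sum_iw_i\,d_i(\mu(i)\|\rho(i))\ ,\qquad
\Gamma(\bnu)\triangleq\max_{\bw\in\Delta^K}\Gamma(\bnu,\bw)\ ,
\end{equation}
and fix a maximizer $\bw^\star$. For $\bth\in\Theta^K$ with largest coordinate $\theta(a)$, the transportation cost of an arm $i\ne a$ is
\begin{equation}\label{eq:cost}
\Gamma_i(\bth,\bw)\triangleq\min_{x\in\Theta}\big\{w_a\,d_a(\theta(a)\|x)+w_i\,d_i(\theta(i)\|x)\big\}\ .
\end{equation}
If $w_a+w_i>0$, strict convexity gives a unique minimizer $x_i=x_i(\bth,\bw)$. We set
\begin{equation}
f_i\triangleq d_a(\theta(a)\|x_i)\ ,\qquad g_i\triangleq d_i(\theta(i)\|x_i)\ ,\qquad h_i\triangleq\frac{f_i}{g_i}\ ,\qquad H(\bth,\bw)\triangleq\sum_{i\ne a}h_i\ ,
\end{equation}
with $h_i=+\infty$ if $g_i=0$. We omit the argument $\bth$ when $\bth=\bmu$.

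\paragraph{Under-explored Arms.}
If $\mathcal U_t\triangleq\{i:T_t(i)\le\lceil\sqrt{t/K}\rceil\}$ is non-empty, round $t+1$ is \emph{forced}, and a least-sampled arm is selected. Otherwise the choice is between the leader and the challenger
\begin{equation}
a_t^{\min}\in\argmin_{i\ne\lead}\phi_{t,i}(\bw_t)\ ,\qquad\text{where}\quad
\phi_{t,i}(\bw)\triangleq\Gamma_i(\bar\bmu_t,\bw)+\chi\,\frac{\log(tw_i)}{t}\ .
\end{equation}
TCB has $\chi=0$. ITCB has $\chi=1$, which is the penalty of~\cite{Jourdan}.

\paragraph{The Look-ahead Rule.}
Fix positive numbers $r_t\to0$. Form $\bw_t'$ from $\bw_t$ by adding $r_t$ to the leader's weight and subtracting $r_t/(K-1)$ from every other weight. The sequence is \emph{admissible} if $\bw_t'\in\Delta^K$ in all unforced rounds. In those rounds, \cite{MT} selects\footnote{The displayed ITCB rule in~\cite{MT} has the two cases interchanged, while its analysis uses~\eqref{eq:look}. Theorem~\ref{thm:false} covers both readings. The challengers range over $i\ne\lead$, as in the definition of the minimum cost and in the pseudocode of~\cite{MT}.}
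\begin{equation}\label{eq:look}
A_{t+1}=\begin{cases}\lead,&\text{if }\min_i\phi_{t,i}(\bw_t')>\min_i\phi_{t,i}(\bw_t)\ ,\\
a_t^{\min},&\text{if }\min_i\phi_{t,i}(\bw_t')<\min_i\phi_{t,i}(\bw_t)\ .\end{cases}
\end{equation}

\paragraph{The Anchored Rule.}
The partial derivatives of $\Gamma_i$ in $w_a$ and $w_i$ are $f_i$ and $g_i$. The look-ahead therefore changes $\Gamma_i$ at the rate $f_i-g_i/(K-1)$, whose sign can vary with $i$ even at $\bw^\star$. If arm $i$ instead supplies the share $h_i/H$ of the transferred weight, the rate becomes
\begin{equation}\label{eq:dir}
f_i-\frac{h_i}{H}\,g_i=f_i\Big(1-\frac1H\Big)\ ,
\end{equation}
which has the same sign for all $i$. With this reweighting, an infinitesimal look-ahead is exactly the test of~\cite{CR,BJA}. In unforced rounds, the corrected rule is thus
\begin{equation}\label{eq:anchor}
A_{t+1}=\begin{cases}\lead,&\text{if }H(\bar\bmu_t,\bw_t)>1\ ,\\ a_t^{\min},&\text{otherwise}\ .\end{cases}
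\end{equation}

\section{Performance Guarantees}

We treat the error probability first, then the allocation, and finally the sample complexity. All statements hold for both $\chi=0$ and $\chi=1$. The error probability of $\tau$ is the subject of a separate result, \cite[Theorem~1]{MT}, which we neither use nor reprove. For $\tau'$ the guarantee is immediate.

\begin{theorem}[Error probability]\label{thm:pac}
Under any sampling rule, $\P(\tau'<\infty,\ a^{\sf top}_{\tau'}\ne1)\le\delta$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:pac}.\end{proof}

\noindent The next lemma collects facts that are known for exponential families~\cite[Lemma~3 and Theorem~5]{GK}.

\begin{lemma}[Properties of the costs]\label{lem:prop}
Consider vectors $\bth$ whose largest coordinate is $\theta(1)$, and let $i\ne1$.
\begin{enumerate}
\item $\Gamma_i$ is continuous in $(\bth,\bw)$, and so are $x_i,f_i,g_i$ where $w_1+w_i>0$. Moreover,
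\[\Gamma_i(\bth,\bw)=\min_{y\le z}\{w_1d_1(\theta(1)\|y)+w_id_i(\theta(i)\|z)\}\qquad\text{and}\qquad\Gamma(\bnu,\bw)=\min_{i\ne1}\Gamma_i(\bw)\ .\]
\item For $w_1>0$, both $\Gamma_i(\bw)/w_1$ and $h_i(\bw)$ are finite, strictly increasing functions of $w_i/w_1$.
\item All coordinates of $\bw^\star$ are positive, $\Gamma_i(\bw^\star)=\Gamma(\bnu)$ for all $i\ne1$, and $H(\bw^\star)=1$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:prop}.\end{proof}

\noindent The following lemma is the main step.

\begin{lemma}[The most over-sampled arm]\label{lem:key}
Let $\bw\in\Delta^K$ with $w_1>0$, put $u_i\triangleq w_i/w_i^\star$, and let $j$ maximize $u_j$. Then $\bw=\bw^\star$ in each of the following cases:
\begin{enumerate}
\item[(a)] $j=1$ and $H(\bw)\ge1$;
\item[(b)] $j\ne1$, $H(\bw)\le1$, and $\Gamma_j(\bw)=\min_{i\ne1}\Gamma_i(\bw)$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:alloc}.\end{proof}

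\noindent In particular, $\bw^\star$ is the only allocation with equal costs and $H=1$, so the maximizer is unique.

\begin{theorem}[Convergence in sampling proportions]\label{thm:alloc}
Under the anchored rule~\eqref{eq:anchor}, $\bw_t\to\bw^\star$ quickly.
\end{theorem}
\begin{proof}See Appendix~\ref{app:alloc}.\end{proof}

\begin{theorem}[Achievable sample complexity]\label{thm:sc}
Under the anchored rule~\eqref{eq:anchor}, for every $\alpha>0$ and all sufficiently small $\varepsilon$ in~\eqref{eq:beta}, both stopping times have finite means, and
\begin{equation}
\limsup_{\delta\to0}\frac{\E[\tau]}{\log(1/\delta)}\le\frac{1+\alpha}{\Gamma(\bnu)}\ ,\qquad\qquad
\limsup_{\delta\to0}\frac{\E[\tau']}{\log(1/\delta)}\le\frac{1}{\Gamma(\bnu)}\ .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:sc}.\end{proof}

\noindent The first bound is the conclusion of \cite[Theorem~4]{MT}, whose proof likewise chooses $\varepsilon$ according to $\alpha$. The second, with Theorem~\ref{thm:pac}, gives a $\delta$-PAC algorithm that matches the lower bound exactly. The last theorem shows that the sampling rule had to be changed. It plays no part in the proofs of the others.

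\begin{theorem}[Failure of the look-ahead rule]\label{thm:false}
There are two four-armed, unit-variance Gaussian instances with the following property. For every admissible deterministic sequence $r_t\to0$, on at least one of them the rule~\eqref{eq:look} does not make $\bw_t$ converge to $\bw^\star$, even in probability. On that instance there is $\alpha_0>0$ such that
\begin{equation}
\limsup_{\delta\to0}\frac{\E[\tau]}{\log(1/\delta)}\ge\frac{1+\alpha_0}{\Gamma(\bnu)}\qquad\text{for every }\varepsilon>0\ .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:false}.\end{proof}

\section{Conclusions}

We have shown that transportation cost balancing is asymptotically optimal in the parametric model of~\cite{MT} when the leader is chosen by the first-order test, and that the uniform look-ahead cannot replace this test. The optimality proof follows the single quantity $R_t$. Beyond continuity and the optimality conditions, it needs only that $\Gamma_i/w_1$ and $h_i$ both increase with $w_i/w_1$. Because it uses compactness, it gives no rate of convergence.

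\appendix

\section{Proof of Theorem~\ref{thm:pac}}\label{app:pac}

The process $M_t\triangleq\bar L_t/L_t(\bmu)$ is an average of likelihood ratios, hence a non-negative martingale with $M_0=1$. For such a process, Ville's inequality~\cite{Ville} gives $\P(\sup_tM_t\ge1/\delta)\le\delta$. If the rule stops with a leader $a\ne1$, then $\bmu\in{\sf alt}(a)$, and so $M_{\tau'}>1/\delta$.\qed

\section{Problem Complexity: Proof of Lemma~\ref{lem:prop}}\label{app:prop}

We use a standard property of convex functions.
\begin{quote}
(G) Given a continuous function $d$ on a compact interval and $\eta>0$, there is a finite grid such that every convex $F$ with $|F-d|\le\eta$ on the grid has $|F-d|\le5\eta$ on the interval.
\end{quote}
To see this, take at least two equal cells, on each of which $d$ varies by at most $\eta$. For $x$ in a cell, $F(x)$ is at most the larger endpoint value, so $F(x)\le d(x)+2\eta$. If an adjacent cell has endpoints $z$ (shared) and $z'$, then $F(x)\ge F(z)-|F(z')-F(z)|\ge d(x)-5\eta$.

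By Assumption~1, $d_i(\theta\|\cdot)$ is strictly convex, and its minimum is $0$ at $\theta$. Assumption~3 and (G) make $d_i$ jointly continuous. The derivative $d_i'$ in the second argument exists in the interior of $J$ by dominated convergence, since the difference quotients of the log-likelihood are monotone and integrable.

\begin{enumerate}
\item The objective in~\eqref{eq:cost} is jointly continuous and $\Theta$ is compact. Hence the minimum is continuous, and so is the minimizer where it is unique. Given $y\le z$, replacing both by the projection of $y$ on $[\theta(i),\theta(1)]$ increases neither divergence. This gives the first formula. The second follows because ${\sf alt}(1)$ is the union of the sets $\{\rho(1)\le\rho(i)\}$.

\item Let $q=w_i/w_1$. The derivative of $d_1(\mu(1)\|x)+q\,d_i(\mu(i)\|x)$ is negative at $\mu(i)$ and non-negative at $\mu(1)$. Therefore
\[
x_i\in(\mu(i),\mu(1)]\qquad\text{and}\qquad q=\frac{-d_1'(\mu(1)\|x_i)}{d_i'(\mu(i)\|x_i)}\ .
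\]
On this interval the fraction is strictly decreasing in $x_i$. So as $q$ grows, $x_i$ strictly decreases, $f_i$ strictly increases from $0$, and $g_i$ decreases while staying positive. Thus $h_i$ strictly increases. So does $\Gamma_i/w_1$: lowering $q$ with $x_i$ held fixed strictly lowers the objective, because $g_i>0$.

\item The cost $\Gamma_i(\bw)$ is positive exactly when $w_1w_i>0$, so $\bw^\star$ is positive. If $\Gamma_i(\bw^\star)>\Gamma(\bnu)$, we can lower $w_i^\star$ slightly without changing the smallest cost. Rescaling to the simplex then increases that cost, a contradiction.

Evaluating each objective at the other's minimizer shows that $\Gamma_i(\bth,\bw')-\Gamma_i(\bth,\bw)$ satisfies
\begin{equation}\label{eq:grad}
(w_1'-w_1)f_i(\bth,\bw')+(w_i'-w_i)g_i(\bth,\bw')\ \le\ \Gamma_i(\bth,\bw')-\Gamma_i(\bth,\bw)\ \le\ (w_1'-w_1)f_i(\bth,\bw)+(w_i'-w_i)g_i(\bth,\bw)\ .
\end{equation}
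So $f_i$ and $g_i$ are indeed the partial derivatives. By~\eqref{eq:dir}, if $H(\bw^\star)\ne1$, a small step from $\bw^\star$ along one of the directions $\pm(1,-h_2/H,\dots,-h_K/H)$ stays in $\Delta^K$ and increases every cost. This is again a contradiction.\qed
\end{enumerate}

\section{Proofs of Lemma~\ref{lem:key} and Theorem~\ref{thm:alloc}}\label{app:alloc}

We first record the effect of forced exploration. Pairing third moments with $\sqrt t$ exploration follows~\cite{MT}. Define
\[
F_{t,i}(x)\triangleq\frac1{T_t(i)}\sum_{s\le t:\,A_s=i}\log\frac{\pi_i(X_s\mid\mu(i))}{\pi_i(X_s\mid x)}\ ,\qquad
E_t\triangleq\max_i\max_{x\in\Theta}\big|F_{t,i}(x)-d_i(\mu(i)\|x)\big|\ .
\]

\begin{lemma}[Convergence of the estimates]\label{lem:est}
Whatever is selected in unforced rounds, $\bar\bmu_t\to\bmu$, $E_t\to0$ and $\bmu_t\to\bmu$ quickly.
\end{lemma}
\begin{proof}
Suppose $m=\min_iT_t(i)\le\sqrt{t/(2K)}$. Then each of the last $\lfloor t/2\rfloor$ rounds was forced, and selected an arm with count at most $m$. There can be at most $K(m+1)$ such selections, which is too few for large $t$. Hence $\min_iT_t(i)>\sqrt{t/(2K)}$ for all $t\ge t_0(K)$.

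The Baum--Katz theorem~\cite[Theorem~3]{BK} states that the averages $\bar Y_k$ of i.i.d.\ variables with $\E|Y|^3<\infty$ satisfy $\sum_nn\,\P(\sup_{k\ge n}|\bar Y_k-\E Y|>\epsilon)<\infty$ for all $\epsilon>0$. Equivalently, the last index $\ell$ with $|\bar Y_\ell-\E Y|>\epsilon$ has $\E[\ell^2]<\infty$. Since $T_t(i)>\ell$ for $t\ge\max\{t_0,2K\ell^2\}$, any such average over the rewards of arm $i$ converges quickly.

By Assumption~2 this applies to the sample means, and to $F_{t,i}(x)$ for each fixed $x$. As $F_{t,i}$ is convex, (G) gives $E_t\to0$ quickly. Finally, $F_{t,i}(\mu_t(i))\le F_{t,i}(\mu(i))=0$, so $d_i(\mu(i)\|\mu_t(i))\le E_t$. The function $d_i(\mu(i)\|\cdot)$ is continuous on $\Theta$ and vanishes only at $\mu(i)$, so $\bmu_t\to\bmu$ quickly.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By parts 2 and 3 of Lemma~\ref{lem:prop}, for each $i\ne1$ the three numbers
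\[
u_i-u_1\ ,\qquad\Gamma_i(\bw)-u_1\Gamma(\bnu)\ ,\qquad h_i(\bw)-h_i(\bw^\star)
\]
have the same sign, and the third ones sum to $H(\bw)-1$. In case (a), the first number is non-positive for every $i$, while that sum is non-negative. In case (b), the second number is non-negative for $i=j$, hence for every $i$, while that sum is non-positive. In both cases all the numbers vanish. So the $u_i$ are equal, and $\bw=\bw^\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alloc}]
The arms that the rule may select depend only on the state $(t,\bT_t,\bar\bmu_t)$. Fix $\epsilon>0$, and recall $R_t$ from~\eqref{eq:R}. We claim that there is a deterministic $n$ such that, in every state,
\begin{equation}\label{eq:claim}
t\ge n\ ,\quad\|\bar\bmu_t-\bmu\|_\infty\le1/n\ ,\quad R_{t+1}>R_t\qquad\Longrightarrow\qquad R_{t+1}\le(1+\epsilon)t\ .
\end{equation}
Otherwise, take a violating state and selection for each $n$. Pass to a subsequence along which the selected arm $j$ is fixed and $\bw_t$ tends to some $\bw$. Along it, $t\to\infty$, $\bar\bmu_t\to\bmu$, and
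\[
\frac{T_t(j)+1}{w_j^\star}=R_{t+1}>\max\{R_t,(1+\epsilon)t\}\ .
\]
Dividing by $t$ gives $u_j=\max_iu_i\ge1+\epsilon$, where $u_i=w_i/w_i^\star$. In particular $w_j>0$, so eventually the selection is unforced. Eventually, too, the leader is arm $1$.

If $j=1$, then $w_1>0$, and the test~\eqref{eq:anchor} gives $H(\bw)\ge1$ in the limit. If $j\ne1$, the test gives $f_j\le g_j$, which passes to the limit because $w_j>0$. This forces $w_1>0$, since otherwise $x_j=\mu(j)$ and $f_j>0=g_j$. Hence $H(\bw)\le1$ in the limit. Also $\Gamma_j(\bw)=\min_{i\ne1}\Gamma_i(\bw)$, because the penalties lie in $[0,(\log t)/t]$. In either case Lemma~\ref{lem:key} gives $\bw=\bw^\star$, contradicting $u_j\ge1+\epsilon$. This proves~\eqref{eq:claim}.

By Lemma~\ref{lem:est}, there is an integrable time $N\ge n$ from which on $\|\bar\bmu_t-\bmu\|_\infty\le1/n$. Induction with~\eqref{eq:claim} gives
\[
R_t\le\max\{R_N,(1+\epsilon)t\}\qquad\text{for all }t\ge N\ .
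\]
Moreover, $R_N\le N'\triangleq N/\min_iw_i^\star$. For $t\ge N'$, therefore, $T_t(i)/t\le(1+\epsilon)w_i^\star$ for every arm $i$. Summing this over the other arms gives $T_t(i)/t\ge w_i^\star-\epsilon$. Since $\E[N']<\infty$, the proof is complete.
\end{proof}

\noindent The factor $1/\min_iw_i^\star$ in the settling time is the one found in~\cite[Section~4]{BJA} for the fluid model.

\begin{remark}
For $K=2$, Theorems~\ref{thm:alloc} and~\ref{thm:sc} also hold for the unmodified rule~\eqref{eq:look}. The proof above uses the test only to obtain, in the limit, $f_2\ge g_2$ when $j=1$ and $f_2\le g_2$ when $j=2$. Both follow from~\eqref{eq:look} on dividing~\eqref{eq:grad} by $r_t$. Indeed, $\bw_t'$ also tends to $\bw$, and the change in the penalty is negative, and is $O(r_t/t)$ when $w_2>0$.
\end{remark}

\section{Proof of Theorem~\ref{thm:sc}}\label{app:sc}

\paragraph{The rule $\tau$.}
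Let $\zeta(\varepsilon)\triangleq\max_{i,\pm}d_i(\mu(i)\|\mu(i)\pm\varepsilon)$, which tends to $0$ with $\varepsilon$. Take $\varepsilon$ so small that all $\mu(i)\pm\varepsilon$ are interior to $J$ and $\Gamma(\bnu)-\zeta(\varepsilon)>\Gamma(\bnu)/(1+\alpha)$.

Once both estimators rank arm $1$ first, Lemma~\ref{lem:prop} gives $\Lambda_t/t=\min_{i\ne1}\Gamma_i(\bmu_t,\bw_t)$. By Lemma~\ref{lem:est}, Theorem~\ref{thm:alloc} and continuity, $\Lambda_t/t\to\Gamma(\bnu)$ and $\varepsilon_t\to\zeta(\varepsilon)$ quickly. By~\eqref{eq:W} and Assumption~4, $\beta_t(\delta)\le\log(1/\delta)+t\varepsilon_t+\log t+c$, with $c$ independent of $t$ and $\delta$. Hence there is an integrable time $N$, not depending on $\delta$, such that
\[
\Lambda_t-\beta_t(\delta)\ \ge\ \frac{t\,\Gamma(\bnu)}{1+\alpha}-\log\frac1\delta\qquad\text{for all }t\ge N\ .
\]
Thus $\tau\le N+1+(1+\alpha)\log(1/\delta)/\Gamma(\bnu)$. Taking expectations proves the first bound.

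\paragraph{The rule $\tau'$.}
Fix $0<\eta<\Gamma(\bnu)/4$. From some integrable time $N$ on, $\lead=1$, $E_t\le\eta$ and $\Gamma(\bnu,\bw_t)\ge\Gamma(\bnu)-\eta$. For such $t$, the quantity
\[
\log\frac{L_t(\bmu)}{L_t(\brho)}=\sum_iT_t(i)F_{t,i}(\rho(i))
\]
is at least $t(\Gamma(\bnu)-2\eta)$ on ${\sf alt}(1)$. It is at most $2\eta t$ on $\{\brho:\max_id_i(\mu(i)\|\rho(i))\le\eta\}$, which occupies a fraction $p>0$ of $\Theta^K$. So $\log(\bar L_t/\sup_{{\sf alt}(1)}L_t)\ge t(\Gamma(\bnu)-4\eta)+\log p$, and
\[
\tau'\le N+1+\frac{\log(1/(p\delta))}{\Gamma(\bnu)-4\eta}\ .
\]
Take expectations, let $\delta\to0$, and then let $\eta\to0$.\qed

\section{Proof of Theorem~\ref{thm:false}}\label{app:false}

We show that convergence on one instance needs $tr_t$ to be below a constant more than $45\%$ of the time, while convergence on another needs it to be above that constant more than $55\%$ of the time.

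Take unit-variance Gaussian arms, $K=4$, $J=\mathbb R$ and $\Theta=[-10,10]$. For positive $(q_2,q_3,q_4)$ with $\sum q_i^2=1$ and for $\lambda\in(0,1]$, let $\mu(1)=0$ and $\mu(i)=-\lambda\sqrt{1+1/q_i}$. We use two such instances:
\[
\bnu_{\sf A}:\ \ q=(\sqrt{0.98},\,0.1,\,0.1),\ \ \lambda=1\ ;\qquad\qquad
\bnu_{\sf B}:\ \ q=(0.7,\,0.7,\,\sqrt{0.02}),\ \ \lambda\text{ fixed in Step 4}\ .
\]
Here $\Gamma_i(\bw)=\frac{w_1w_i}{2(w_1+w_i)}\mu(i)^2$ and $h_i(\bw)=(w_i/w_1)^2$. The allocation proportional to $(1,q_2,q_3,q_4)$ has equal costs and $H=1$, so it is $\bw^\star$. Thus $w_1^\star>0.45$ on $\bnu_{\sf A}$, and $w_2^\star+w_3^\star>0.55$ on $\bnu_{\sf B}$. At $\bw^\star$ the minimizers are $x_i=-\lambda\sqrt{q_i/(1+q_i)}$. In Steps 1--4 we suppose that $\bw_t\to\bw^\star$ in probability on both instances, and reach a contradiction.

\paragraph{Step 1: What the test implies.}
Let $m_t(i)$ be the unprojected sample means. For $t\ge4$ and $i\ne1$, put
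\[
S_t(i)\triangleq\frac{T_t(1)T_t(i)}{2(T_t(1)+T_t(i))}\big(m_t(1)-m_t(i)\big)^2+\chi\log T_t(i)\ .
\]
With probability tending to one, round $t+1$ is unforced, the leader is arm $1$, and $S_t(i)=t\phi_{t,i}(\bw_t)$. By~\eqref{eq:grad} and $r_t\to0$,
\[
\frac{\phi_{t,i}(\bw_t')-\phi_{t,i}(\bw_t)}{r_t}\ \longrightarrow\ D_i\triangleq\lambda^2\,\frac{q_i^2-1/3}{2q_i(1+q_i)}\qquad\text{in probability}\ .
\]
On $\bnu_{\sf A}$ we have $D_3=D_4<-1$. If the look-ahead does not lower the smallest cost, that cost must belong to arm $2$, and $\phi_{t,2}(\bw_t)\le\phi_{t,4}(\bw_t')\le\phi_{t,4}(\bw_t)-r_t$. On $\bnu_{\sf B}$ we have $D_2=D_3>0$ and $D_4>-\lambda^2$. If arm $j\in\{2,3\}$ has the smallest cost and the look-ahead does not raise the minimum, then $\phi_{t,j}(\bw_t)\ge\phi_{t,4}(\bw_t')\ge\phi_{t,4}(\bw_t)-\lambda^2r_t$. So, with probability tending to one,
\begin{align}
\text{on }\bnu_{\sf A}:&\qquad A_{t+1}=1\ \Longrightarrow\ S_t(4)-S_t(2)\ge tr_t\ ,\label{eq:A}\\
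\text{on }\bnu_{\sf B}:&\qquad A_{t+1}=j\in\{2,3\}\ \Longrightarrow\ 0\le S_t(4)-S_t(j)\le\lambda^2tr_t\ .\label{eq:B}
\end{align}
If the cases in~\eqref{eq:look} are interchanged, $D_4<0$ gives $\P(A_{t+1}=4)\to0$. This already contradicts $w_4^\star>0$, and one may go directly to Step~5.

\paragraph{Step 2: Increments.}
The first term of $S_t(i)$ is half the pooled sum of squared deviations of arms $1$ and $i$, minus half their separate sums. When $k\in\{1,i\}$ is selected, it therefore changes by
\[
\frac12\Big[\frac{n}{n+1}(X_{t+1}-y)^2-\frac{T_t(k)}{T_t(k)+1}(X_{t+1}-m_t(k))^2\Big]\ ,
\]
where $n=T_t(1)+T_t(i)$ and $y$ is the pooled mean. Write $X_{t+1}=\mu(A_{t+1})+Z_{t+1}$, with $Z_{t+1}$ standard Gaussian and independent of the past and of $A_{t+1}$. We have $y\to x_i$ and $m_t(k)\to\mu(k)$ in probability, and $\sup_t|m_t(k)|$ has all moments. So the change is $\frac12(\mu(k)-x_i)^2+(\mu(k)-x_i)Z_{t+1}$, up to an error that vanishes in $L^2$. The increment of the penalty also vanishes.

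Let $G_t\triangleq S_t(4)-S_t(j)$, with $j=2$ on $\bnu_{\sf A}$ and $j\in\{2,3\}$ on $\bnu_{\sf B}$. Then
\begin{equation}\label{eq:inc}
G_{t+1}-G_t=c_{A_{t+1}}+s_{A_{t+1}}Z_{t+1}+o_{L^2}(1)\ ,
\end{equation}
where
\[
s_1=x_j-x_4,\quad s_j=x_j-\mu(j),\quad s_4=\mu(4)-x_4,\qquad
c_1=\tfrac12(x_4^2-x_j^2)<0,\quad c_j=-\tfrac12s_j^2<0,\quad c_4=\tfrac12s_4^2\ .
\]
Selecting the remaining arm leaves $G_t$ unchanged, and its constants are zero. On $\bnu_{\sf B}$, each of $|s_1|,|s_j|,|s_4|$ exceeds $\lambda/4$.

\paragraph{Step 3: $\bnu_{\sf A}$ needs small steps.}
For $B>0$, let $\psi(0)=0$ and $\psi'(x)=\min\{\max\{x,0\}/B,1\}$. Then $\psi\ge0$ and $\psi(x+z)\le\psi(x)+\psi'(x)z+z^2/(2B)$. With probability tending to one, arm $4$ is selected only if $G_t\le0$, where $\psi'$ vanishes. Hence~\eqref{eq:A} and~\eqref{eq:inc} give
\[
\E\psi(G_{t+1})-\E\psi(G_t)\ \le\ -|c_1|\,\P(A_{t+1}=1)\,\mathbf 1\{tr_t>B\}+\frac CB+o(1)\ ,
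\]
with $C=\max_k(c_k^2+s_k^2)$. Summing over $t$ and using $\psi\ge0$,
\[
\limsup_{n\to\infty}\frac1n\sum_{t<n}\P(A_{t+1}=1)\,\mathbf 1\{tr_t>B\}\le\frac{C}{|c_1|B}\ .
\]
Without the indicator, the average tends to $w_1^\star>0.45$. Fix $B$ with $C/(|c_1|B)<w_1^\star-0.45$. Then $\{t:tr_t\le B\}$ has lower density greater than $0.45$.

\paragraph{Step 4: $\bnu_{\sf B}$ needs large steps.}
Let $I=[0,\lambda^2B]$ and fix $j\in\{2,3\}$. By~\eqref{eq:inc}, and since the density of $s_kZ_t$ is below $2/\lambda$ for $k\in\{1,j,4\}$,
\[
\P(A_t\in\{1,j,4\},\ G_t\in I)\le2\lambda B+o(1)\ .
\]
To each $t\ge4$ with $A_{t+1}=j$ and $G_t\in I$, associate the last round $t'\le t$ with $A_{t'}\in\{1,j,4\}$. This map is injective, and $G_{t'}=G_t\in I$ except possibly for the first such $t$. Using~\eqref{eq:B} and adding the two values of $j$,
\[
\limsup_{n\to\infty}\frac1n\sum_{t<n}\P(A_{t+1}\in\{2,3\})\,\mathbf 1\{tr_t\le B\}\le4\lambda B\ .
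\]
Fix $\lambda$ with $4\lambda B<w_2^\star+w_3^\star-0.55$. Then $\{t:tr_t>B\}$ has lower density greater than $0.55$, which contradicts Step~3. Neither $B$ nor $\lambda$ depends on the sequence $r_t$.

\paragraph{Step 5: Sample complexity.}
Take an instance on which convergence in probability fails. Write $\Gamma=\Gamma(\bnu)$ and $Y_t\triangleq t\,\Gamma(\bnu,\bw_t)$, which is non-decreasing and at most $t\Gamma$. The maximizer $\bw^\star$ is unique, so there is $\kappa\in(0,1/2)$ such that
\[
\P\big(Y_t\le(1-2\kappa)\Gamma t\big)\ge\kappa\qquad\text{for infinitely many }t\ .
\]
For each such $t$, choose $\delta$ with $\log(1/\delta)=(1-\kappa)\Gamma t$. Since $\mathcal I_i=1$, \eqref{eq:beta} and~\eqref{eq:W} give $\beta_n(\delta)\ge\log(1/\delta)$ for all $n\ge4$ and all $\varepsilon$. By Lemma~\ref{lem:est} and uniform continuity of the costs, $\max_{4\le n\le t}|\Lambda_n-Y_n|=o(t)$ almost surely.

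Fix $\eta\in(0,\kappa)$. With probability tending to one, $\tau\le t$ implies $Y_\tau>(1-\kappa-\eta)\Gamma t$. Hence $\tau\ge(1-\kappa-\eta)t$ with probability $1-o(1)$, and $\tau>t$ with probability at least $\kappa-o(1)$. As $\eta$ is arbitrary, $\E[\tau]\ge(1-\kappa+\kappa^2-o(1))\,t$ along this sequence. The theorem follows with $\alpha_0=\kappa^2$. This constant does not depend on $\varepsilon$, because the sampling rule does not.\qed

\end{document}
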